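# Sign reversals in the equilibria of the unrestricted Rescorla–Wagner model

Claude

*Autonomous unpublished manuscript*

## Abstract

Danks (2003) derived the equilibria of the Rescorla–Wagner model for arbitrary parameters, but related them to conditional contrasts only when the learning rates $\beta_1,\beta_2$ for trials with and without the outcome are equal. This paper asks how unequal the rates can be before even the signs disagree. Trials are in random order, there is a constant background cue, and all $2^n$ combinations of the other $n$ cues occur. Put $\tau=(\beta_1-\beta_2)/(\beta_1+\beta_2)$. When the combinations are equally frequent, sign agreement is guaranteed if and only if $|\tau|\le 1/s_{n-1}$, where $s_m$ is the mean absolute value of a sum of $m$ random signs. Beyond this threshold, a cue that raises the probability of the outcome in every context can become an inhibitor. As $n\to\infty$, no other choice of frequencies improves the threshold by more than a factor $1+o(1)$. With equal frequencies, the supremum of the wrong-signed strengths, over all $n$, is $\exp(-(\pi/4+o(1))/\tau^2)$ as $\tau\to0$.

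*Keywords:* Rescorla–Wagner model; Conditional contrasts; Unequal learning rates; Factorial designs

## 1. Introduction

The model of Rescorla and Wagner (1972), or R–W model, has one learning rate, $\beta_1$, for trials on which the outcome occurs, and another, $\beta_2$, for trials on which it does not. The model is called *restricted* if the two are equal. Lober and Shanks (2000) defended the unrestricted model as an account of causal learning, on the ground that it explains effects that the restricted model cannot. Danks (2003) observed that their analysis covered only one cue, and supplied equilibrium equations for any number of cues.

Danks also characterized the equilibria that consist of conditional contrasts, but there he assumed $\beta_1=\beta_2$. Exact agreement cannot survive without that assumption. With one cue, the restricted model computes the contrast (Chapman & Robbins, 1990), while the unrestricted model multiplies it by a positive factor that depends on the outcome probabilities (Wasserman, Elek, Chatlosh, & Baker, 1993). We might still hope for agreement in sign. A fertilizer that helps, whatever else is applied, should not be learned as a poison.

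For the restricted model, this is a question about least squares, and much is known. Cheng (1997) gave conditions under which the strengths equal the contrasts. With independent cues, each strength is an average of that cue's contrasts (Hammer & Holzman, 1992; Marichal & Mathonet, 2011). The same holds whenever the probability of the cue is an affine function of the other cues, by the argument of Angrist (1998). It can fail otherwise (Goldsmith-Pinkham, Hull, & Kolesár, 2024).

These results do not settle the unrestricted case. Unequal rates reweight each cue pattern according to its outcome probability, and so destroy whatever independence the experimenter arranged. Later work has treated likelihood estimation by generalized R–W rules (Yuille, 2005) and limits under periodic training with unequal rates (Aguirre, 2026). I know of no earlier bound on the asymmetry that is compatible with correct signs.

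This paper gives such bounds for factorial designs, in which every cue pattern occurs. I first find the exact threshold when the patterns are equally frequent. With at most three cues, every ratio $\beta_1/\beta_2$ is safe. With four, the largest safe ratio is 5. I then show that this design is asymptotically the best of all factorial designs. Consequently, for any fixed $\beta_1\ne\beta_2$, *every* factorial design with enough cues admits a sign reversal. Finally, I estimate how large a reversal can be under equal frequencies.

## 2. The unrestricted Rescorla–Wagner model

There is a background cue $C_0$, which is always present, and there are $n\ge2$ further cues. A pattern is a vector $x\in\{-1,1\}^n$, where $x_i=1$ means that $C_i$ is present. A *design* is a distribution $P$ that gives every pattern positive probability, and $E$ denotes expectation under $P$. The *balanced design* is the uniform distribution. An experiment consists of a design together with outcome probabilities $q(x)=P(O\mid x)$.

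The prediction on pattern $x$ is the affine function $\ell(x)=V_0+\sum_{i:x_i=1}V_i$. The parameter $\lambda$ only scales the strengths, so I set $\lambda=1$. Each cue that is present changes by

$$
\Delta V_i=\begin{cases}\alpha_i\beta_1(1-\ell(x))&\text{if the outcome occurs,}\\ -\alpha_i\beta_2\,\ell(x)&\text{otherwise,}\end{cases}\tag{1}
$$

where all parameters are positive. An *equilibrium* is a strength vector at which all expected changes vanish under random presentation. Equivalently (Danks, 2003, Eq. 24),

$$
E\big[\big(\beta_1q(1-\ell)-\beta_2(1-q)\ell\big)f\big]=0\quad\text{for every affine }f.\tag{2}
$$

This linear system is positive definite, so the equilibrium is unique.

For a function $g$ on patterns, write $g=A_ig+x_iD_ig$, where $A_ig$ and $D_ig$ depend only on the other coordinates $x_{-i}$. The *conditional contrasts* of $C_i$ are the values of $\Delta P_i=2D_iq$.

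Put $\tau=(\beta_1-\beta_2)/(\beta_1+\beta_2)$. A design *preserves signs at* $\tau$ if, for every $q$ and every $i\ge1$, the equilibrium satisfies

$$
\Delta P_i\ge0\text{ everywhere}\ \Rightarrow\ V_i\ge0,\qquad \Delta P_i\le0\text{ everywhere}\ \Rightarrow\ V_i\le0.
$$

## 3. Sign reversals in the balanced design

Let $S_m$ be a sum of $m$ independent uniform signs, and put

$$
s_m=E|S_m|=\frac{m}{2^{m-1}}\binom{m-1}{\lfloor (m-1)/2\rfloor}\sim\sqrt{2m/\pi}.
$$

**Theorem 1.** *The balanced design on $n$ cues preserves signs at $\tau$ if and only if $|\tau|s_{n-1}\le1$.*

*Moreover, if $|\tau|s_m>1$ and $n>m$, there is a balanced experiment in which every conditional contrast of every cue is strictly positive, but at least $n-m$ cues have negative equilibrium strengths.*

Thus, for fixed unequal rates, all but a bounded number of the causes can be learned as inhibitors. The largest safe ratios of the larger rate to the smaller are as follows.

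| Number of cues | 2, 3 | 4, 5 | 6, 7 | 8, 9 | large $n$ |
|---|---|---|---|---|---|
| Largest safe ratio | no limit | $5$ | $23/7$ | $51/19$ | $1+(1+o(1))\sqrt{2\pi/n}$ |

For a concrete case, consider four liquids, with all sixteen combinations applied equally often. Let $N$ count how many of the first three a plant receives. The plant fails to bloom if $N\le1$, and blooms if $N=2$. If $N=3$, it blooms only when it also receives the fourth liquid. The fourth liquid therefore sometimes helps and never harms.

Let $\rho=\beta_1/\beta_2$. By symmetry, $V_1=V_2=V_3=v$. Put $a=V_0+V_4/2$. Taking $f=3-N$, $f=N$ and $f=x_4$ in (2) gives

$$
\begin{aligned}
(3+\rho)a+(2+2\rho)v&=\rho,\\
(3+5\rho)a+(5+11\rho)v+(\rho-1)V_4/2&=5\rho,\\
(\rho-1)(a+3v)+(9+7\rho)V_4/2&=\rho.
\end{aligned}
$$

Elimination yields

$$
V_4=\frac{8\rho\,(5-\rho)}{3\rho^3+79\rho^2+137\rho+37}.
$$

The restricted model gives $V_4=1/8$, the mean contrast. For every $\rho>5$, the fourth liquid is an inhibitor.

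The mechanism is overexpectation. At $\rho=5$, the equilibrium has $V_0=V_4=0$ and $v=5/12$, so the first three liquids together predict $5/4$. Blooming and failing to bloom then produce the same decrement. For larger $\rho$, blooming produces the greater decrement.

## 4. Derivation of the threshold

I begin with an arbitrary design. For $\tau\ne0$, define

$$
w=1+\tau(2q-1),\qquad h=\frac{1+\tau-2\tau\ell}{1-\tau^2}.
$$

The function $h$ is a positive multiple of the difference between the two increments in (1). It is negative exactly where the outcome weakens the cues more than its omission would. Since

$$
wh-1=\frac{2\tau}{1-\tau^2}\big((1+\tau)q(1-\ell)-(1-\tau)(1-q)\ell\big),
$$

Eq. (2) becomes

$$
E[whf]=E[f]\quad\text{for every affine }f.\tag{3}
$$

These are also the equations for linear calibration weights in survey sampling (Deville & Särndal, 1992). For any positive $w$, they have a unique affine solution $h_w$. It is nonzero and continuous in $w$, and it equals 1 when $w=1$.

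As $q$ varies, $w$ ranges over all functions with $\|w-1\|_\infty\le|\tau|$. Furthermore,

$$
D_iw=\tau\,\Delta P_i,\qquad D_ih=-\frac{\tau V_i}{1-\tau^2}.\tag{4}
$$

Sign preservation therefore says that, for these $w$, whenever $D_iw$ has one sign, the constant $D_ih_w$ has the other sign or is zero. This property depends only on $|\tau|$, and is inherited by smaller positive values of $|\tau|$.

Call a design *linear* if $e_i=E[x_i\mid x_{-i}]$ is affine for every $i$. Designs with independent cues are linear. Let $E_i$ denote expectation over $x_{-i}$ with probabilities proportional to $P(x_{-i})(1-e_i^2)$, which are Angrist's (1998) weights. For every $g$,

$$
E[(x_i-e_i)g]=E[(1-e_i^2)D_ig].
$$

In a linear design we may take $f=x_i-e_i$ in (3). We obtain $E_i[D_i(wh)]=0$, that is,

$$
-D_ih\cdot E_i[A_iw]=E_i[D_iw\cdot A_ih].\tag{5}
$$

In terms of strengths,

$$
V_i=(1-\tau^2)\,\frac{E_i[\Delta P_i\cdot A_ih]}{E_i[A_iw]}.\tag{6}
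$$

The same choice of $f$ in (2) proves (6) for $\tau=0$, with $w=h=1$. Linear designs thus preserve signs at $\tau=0$.

Say that a function *ignores* $C_i$ if it does not depend on $x_i$. By (5), in a linear design $h_w$ ignores every cue that $w$ ignores. It is then determined by those equations in (3) that involve only the remaining cues.

Call a positive function $w$ *critical* if it ignores at least one cue and $\min_xh_w(x)=0$.

**Proposition.** *Let $t=|\tau|\in(0,1)$. A design preserves signs at $\tau$ if and only if it is linear and there is no critical $w$ with $\|w-1\|_\infty<t$. In that case, $h_w\ge0$ whenever $w$ ignores a cue and $\|w-1\|_\infty\le t$.*

**Proof.** ($\Rightarrow$) Fix $i$. Let $u$ be a function of $x_{-i}$ orthogonal to all affine functions of $x_{-i}$, scaled so that $\|u\|_\infty\le t$. Put $w=1+u$. Since $D_iw=0$, sign preservation forces $D_ih_w=0$. Both $h_w$ and the constant 1 then solve the system (3) restricted to the other cues, so $h_w=1$. Taking $f=x_i$ gives $E[ue_i]=0$. This holds for all such $u$, so $e_i$ is affine.

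Now suppose that $w$ is critical, ignores $C_i$, and satisfies $\|w-1\|_\infty<t$. Let $h=h_w$ vanish at the pattern $c$. We may take $c_i=1$. For small $\eta>0$, put

$$
h'=(1+\eta)h-\eta,\qquad w'=\frac{(1+\eta)wh-\eta}{h'}.
$$

Then $w'=1$ wherever $h=0$, and elsewhere $w'\to w$ as $\eta\to0$. Hence $\|w'-1\|_\infty<t$ for small $\eta$. The pair $(w',h')$ ignores $C_i$ and satisfies (3), and $h'(c)<0$.

Increase $w'$ slightly at the single pattern $c$. The resulting function $w''$ has $D_iw''\ge0$, with strict inequality only at $c_{-i}$. There $A_ih_{w''}<0$ by continuity. By (5), $D_ih_{w''}>0$, so signs are not preserved.

($\Leftarrow$) Suppose that $w$ ignores a cue and $\|w-1\|_\infty<t$. The segment from 1 to $w$ contains no critical function, so $h_w>0$. Taking limits gives the last assertion of the Proposition.

Next, suppose that $\|w-1\|_\infty<t$ and $D_iw>0$ everywhere. For $0\le\theta\le1$, let $w_\theta=A_iw+\theta x_iD_iw$, and let $h$ be the corresponding solution of (3). At $\theta=0$ we have $h>0$. By (5), $D_ih<0$ for small $\theta>0$.

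Suppose that $D_ih=0$ at some $\theta>0$. Then $h$ ignores $C_i$, so it equals $h_{\bar w}$ for $\bar w=E[w_\theta\mid x_{-i}]$. Since $\bar w$ ignores $C_i$ and $\|\bar w-1\|_\infty<t$, we have $h>0$. Now (5) gives $D_ih<0$, a contradiction. Hence $D_ih_w<0$.

Any $w$ with $\|w-1\|_\infty\le t$ and $D_iw\ge0$ is a limit of functions of this kind, so it has $D_ih_w\le0$. The case $D_iw\le0$ is symmetric. $\square$

In a linear design, if a critical $w$ ignores $C_n$ and $h_w(c)=0$, then nonnegativity gives

$$
h_w(x)=\sum_{k=1}^{n-1}r_k(1-c_kx_k),\qquad r_k\ge0,\qquad r:=\sum_kr_k>0.\tag{7}
$$

**Proof of Theorem 1.** We may assume $\tau\ne0$. Let $w$ be critical for the balanced design, and relabel the cues so that (7) holds. Put $g=\sum_{k<n}c_kx_k$. Then $E[h_wg]=-r$, while $E[wh_wg]=0$ by (3). Since $|g|$ is an even function,

$$
r=E[(w-1)h_wg]\le\|w-1\|_\infty\,E[h_w|g|]=\|w-1\|_\infty\,r\,s_{n-1}.
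$$

Every critical $w$ thus has $\|w-1\|_\infty\ge1/s_{n-1}$. By the Proposition, signs are preserved when $|\tau|s_{n-1}\le1$.

It remains to prove the second assertion, whose case $m=n-1$ is the converse. Let $S=x_1+\dots+x_m$, and set $\operatorname{sgn}0=0$. For $|u|<1$, the pair

$$
w=1+u\operatorname{sgn}S,\qquad h=\frac{1-us_mS/m}{1-u^2s_m^2/m}\tag{8}
$$

solves (3). This follows from $E[x_k\operatorname{sgn}S]=s_m/m$ and $E[x_k|S|]=0$ for $k\le m$. The denominator is positive because $s_m^2\le m$.

Choose $\theta\in(0,1)$ with $\theta|\tau|s_m>1$, and start from $q=(1+\theta\operatorname{sgn}S)/2$. Then (8) holds with $u=\theta\tau$, so $h<0$ on the set $F=\{x:S=m\operatorname{sgn}\tau\}$. Add to $q$, in turn,

$$
\eta_1S,\qquad \eta_2\mathbf 1_F\sum_{i>m}x_i,\qquad \eta_3\sum_{i>m}x_i,
$$

each with a sufficiently small positive coefficient. The values of $q$ remain in $(0,1)$.

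The first term makes the contrasts of $C_1,\dots,C_m$ strictly positive, and keeps $h<0$ on $F$. The second preserves both facts. It gives each later cue positive contrasts on $F$ and zero contrasts elsewhere, so those cues have negative strengths by (6). The third makes the remaining contrasts strictly positive without changing any of these strict inequalities. $\square$

In the balanced design, a cue can be reversed only if its contrasts vary. If $\Delta P_i$ is constant, then (6) gives $V_i=(1-\tau^2)\Delta P_i\,E[h]/E[w]$, and $E[h]=E[wh^2]>0$.

## 5. Generalization to arbitrary factorial designs

An experimenter might try to avoid reversals by changing the cue frequencies or by correlating the cues. Define the *tolerance* $T(P)$ to be the supremum of the $t\in(0,1)$ at which $P$ preserves signs, or 0 if there are none. The balanced design has tolerance $1/s_{n-1}$. The next theorem shows that, asymptotically, no design does better.

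**Theorem 2.** *As $n\to\infty$, the supremum over all designs on $n$ cues satisfies*

$$
\sup_PT(P)=\frac{1+o(1)}{s_{n-1}}=(1+o(1))\sqrt{\frac{\pi}{2n}}.
$$

There are also bounds for each fixed $n$.

**Theorem 3.** *Let $P$ be a design on $n\ge2$ cues.*

*(a) If the cues are independent, or if $P(x)=P(-x)$ for all $x$, then $T(P)\le1/s_{n-1}$.*

*(b) If $n\ge4$, then $T(P)<1$. Hence a design that preserves signs for all learning rates exists exactly when $n\le3$.*

*(c) If $P$ is not linear, then $T(P)=0$. If $P$ is linear, then $T(P)\ge1/(2n-3)$. For independent cues, each present with probability $p$, the tolerance tends to $1/(2n-3)$ as $p\to0$.*

The bound in (c) corresponds to the ratio $(n-1)/(n-2)$. For example, when $\beta_1=2\beta_2$, a reversal requires sixteen cues in the balanced design, but only four if the cues are independent and rare. I prove Theorem 2 in the next section, and Theorem 3 in the Appendix.

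## 6. Derivation of the bound for all designs

The idea is to choose at random which cues promote the outcome and which prevent it. Averaging over sign changes is a standard way to bound the norms of linear projections, and $s_m$ is in fact the projection constant of $\ell_1^m$ (Grünbaum, 1960). Here, however, the map $w\mapsto h_w$ is nonlinear, and its nonlinear part must be controlled uniformly over designs.

Let $m=n-1$, and suppose that $P$ preserves signs at $t>0$. Then $P$ is linear. Let $\psi$ be odd and nondecreasing, with $|\psi|\le1$. For $c\in\{-1,1\}^m$, put

$$
w(x)=1+t\,\psi\Big(\sum_{k\le m}c_kx_k\Big).
$$

This function ignores $C_n$, so $h_w\ge0$ by the Proposition. Hence $h_w$ is a positive multiple of $1-R$, where

$$
R(x)=\sum_{k\le m}r_kc_kx_k,\qquad\sum_{k\le m}|r_k|\le1.
$$

The coefficients $r_k$ depend on $c$. Write $U_k=\sum_{j\le m,\,j\ne k}c_jx_j$ and

$$
d_k=\tfrac12\big(\psi(U_k+1)-\psi(U_k-1)\big)\ge0.
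$$

Then $D_kw=tc_kd_k$, and (5) becomes

$$
r_k\,E_k[A_kw]=t\,E_k[d_k(1-A_kR)].\tag{9}
$$

Let $\operatorname{Av}$ denote the uniform average over $c$. For each fixed $x$, the products $c_kx_k$ are independent uniform signs, so $\operatorname{Av}d_k=E[S_m\psi(S_m)]/m$. The weights defining $E_k$ do not depend on $c$. Therefore, whatever the design,

$$
\operatorname{Av}\sum_{k\le m}E_k[d_k]=E[S_m\psi(S_m)].\tag{10}
$$

**Proof of Theorem 2.** The lower bound follows from Theorem 1. For the upper bound, fix $K>\sqrt{\pi/2}$. Let $Z$ be standard normal. Since $E|Z|=\sqrt{2/\pi}$, we can choose $L>0$ with

$$
K\,E[Z\tanh(LZ)]>1.
$$

Suppose that, for arbitrarily large $m$, some design preserves signs at $t=K/\sqrt m$. Take $\psi(z)=\tanh(\delta z)$ with $\delta=L/\sqrt m$. All implied constants below depend only on $K$ and $L$.

*Step 1: each coefficient is small.* We have $0\le d_k\le\delta$ and $0\le1-A_kR\le2$. Hence (9) gives

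$$
0\le r_k\le\frac{2t\delta}{1-t}=O(1/m).
$$

Extend $E_k$ to functions of the whole pattern by setting $x_k=1$. Since $E_k[A_kw]=1+O(t)$ and $A_kR=R+O(1/m)$, Eq. (9) yields

$$
r_k=t\,E_k[d_k(1-R)]+O(m^{-3/2}).\tag{11}
$$

*Step 2: at any fixed pattern, $R$ is small on average.* Define functions of $c$ by

$$
G_{k0}=E_k[d_k],\qquad G_{kj}=E_k[d_kx_j]\quad(1\le j\le m).
$$

Each $G_{kj}$ is bounded by $\delta$ and does not depend on $c_k$. Because $|\tanh''|\le1$, reversing any other coordinate of $c$ changes it by at most $2\delta^2$.

Fix a pattern $y$, and let $Q_j=\sum_{k\le m}c_ky_kG_{kj}$. For $k\ne l$, we can write

$$
G_{kj}=a+c_la',\qquad G_{lj}=b+c_kb',
$$

where $a,a',b,b'$ depend on neither $c_k$ nor $c_l$, and $|a'|,|b'|\le\delta^2$. Thus $\operatorname{Av}[c_kc_lG_{kj}G_{lj}]=\operatorname{Av}[a'b']$, and so

$$
\operatorname{Av}Q_j^2\le m\delta^2+m^2\delta^4=L^2+L^4.
$$

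Multiplying (11) by $c_ky_k$ and summing over $k$ gives

$$
R(y)=t\Big(Q_0-\sum_{j=1}^mr_jc_jQ_j\Big)+O(m^{-1/2}).
$$

The bound $r_j=O(1/m)$ holds for every $c$. Consequently,

$$
\operatorname{Av}|R(y)|=O(m^{-1/2})\quad\text{uniformly in }y.\tag{12}
$$

*Step 3: the sum of the coefficients is too large.* Sum (11) over $k$ and average over $c$. By (10) and (12),

$$
\begin{aligned}
1\ge\operatorname{Av}\sum_kr_k
&\ge t\,E[S_m\tanh(\delta S_m)]-t\delta\sum_kE_k\big[\operatorname{Av}|R|\big]-O(m^{-1/2})\\
&=K\,E\Big[\frac{S_m}{\sqrt m}\tanh\frac{LS_m}{\sqrt m}\Big]-O(m^{-1/2}).
\end{aligned}
$$

By the central limit theorem and the boundedness of second moments, the last line tends to $K\,E[Z\tanh(LZ)]>1$. This is a contradiction. $\square$

## 7. The size of a reversal

Any asymmetry permits reversals once there are enough cues. We should also ask how large they can be. Let $M(\tau)$ be the supremum of $-V_i$ over all $n$, all balanced experiments, and all cues with $\Delta P_i\ge0$ everywhere. The following theorem is proved in the Appendix.

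**Theorem 4.** *As $\tau\to0$ through nonzero values,*

$$
M(\tau)=\exp\Big(-\frac{\pi/4+o(1)}{\tau^2}\Big).
$$

*The same estimate holds if all the cues are required to have nonnegative contrasts.*

For nearly equal rates, then, each wrong-signed strength in a balanced experiment is extremely small, however many cues there are. For very unequal rates it can be appreciable. In the example of Section 3, $\rho=10$ gives $V_4\approx-0.033$, against a mean contrast of $0.125$.

## 8. Conclusion

On factorial designs, the link between R–W equilibria and conditional contrasts cannot be extended to any fixed unequal learning rates and arbitrarily many cues, even if we ask only for agreement in sign. With $n$ cues, the greatest tolerable asymmetry is asymptotic to $\sqrt{\pi/(2n)}$, and for the balanced design it is exactly $1/s_{n-1}$. These results concern equilibria under random presentation. They leave several questions open.

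1. Is the balanced design exactly optimal for every $n$? I have proved this among independent designs and among symmetric designs, but only asymptotically among all designs.
2. What is the threshold when some cue patterns are never shown?
3. Do learners show the reversal? The four-liquid experiment is deterministic, and the equilibrium sign of its fourth cue depends only on whether $\beta_1/\beta_2$ exceeds 5. No theory that averages conditional contrasts predicts a negative rating for that cue.

## Appendix

**Proof of Theorem 3.** Let $m=n-1$. By the Proposition, nonlinear designs have tolerance 0, so assume that $P$ is linear. Then $T(P)$ is the smaller of 1 and the infimum of $\|w-1\|_\infty$ over critical $w$.

*(a)* Suppose first that $P(x)=P(-x)$ and that $P$ preserves signs at $t$. Take $\psi=\operatorname{sgn}$ in (9). The weights defining $E_k$ are symmetric, $d_k$ is even, and $A_kw-1$ and $A_kR$ are odd. Hence $r_k=tE_k[d_k]$, and (10) gives $1\ge ts_m$.

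Now suppose that the cues are independent. We may assume $m\ge3$, since otherwise $s_m=1$. Reversing a coordinate does not change the tolerance, so we may also assume $p_k=P(x_k=1)\le1/2$.

Generate $x_1,\dots,x_m$ from independent uniform signs $\xi_1,\dots,\xi_m$, independently for each $k$, as follows. If $\xi_k=-1$, then $x_k=-1$. If $\xi_k=1$, then $x_k=1$ with probability $2p_k$. The conditional expectation of an affine function of either vector, given the other, is affine.

Let $W(\xi)$ and $H(\xi)$ be the pair (8) with $u=1/s_m$. Then $H\ge0$ and $H(1,\dots,1)=0$. Define

$$
h=E[H\mid x],\qquad w=E[WH\mid x]/h,
$$

with $w=1$ where $h=0$. The function $h$ is affine and nonnegative. It vanishes at $x=(1,\dots,1)$, because that pattern forces $\xi=(1,\dots,1)$. Also $\|w-1\|_\infty\le1/s_m$. For affine $f$,

$$
E[whf]=E\big[WH\,E[f\mid\xi]\big]=E[f].
$$

Thus $w$ is critical, and $T(P)\le1/s_m$.

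*(b)* Consider only the first three cues, with marginal distribution $P'$ and mean $\mu\in(-1,1)^3$. Choose $c\in\{-1,1\}^3$ with $c\cdot\mu\le0$. The convex hull of the other seven patterns is $\{z\in[-1,1]^3:c\cdot z\le1\}$, which has $\mu$ in its interior. Hence some distribution $\nu$, positive on exactly those seven patterns, has mean $\mu$.

Put $h=3-c\cdot x$. Put $w=\nu/(hP')$ away from $c$, and $w(c)=1$. This pair satisfies (3). It still does so if we divide $w$ by its maximum and multiply $h$ by the same number. The resulting $w$ ignores $C_4$, is critical, and has $\|w-1\|_\infty<1$. The statement for $n\le3$ follows from Theorem 1.

*(c)* Let $w$ be critical, with $t=\|w-1\|_\infty<1$ and with $h=h_w$ as in (7). Let $h^{(k)}$ be the value of $h$ when $x_k$ is set to $c_k$. The value for the other setting is $h^{(k)}+2r_k$. Since $E_k[D_k(wh)]=0$,

$$
(1-t)\big(E_k[h^{(k)}]+2r_k\big)\le(1+t)E_k[h^{(k)}].
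$$

Therefore

$$
(1-t)r_k\le tE_k[h^{(k)}]\le2t(r-r_k).
$$

Summing over $k\le m$ gives $1-t\le2t(m-1)$. Hence $t\ge1/(2m-1)=1/(2n-3)$.

For sharpness, take independent cues of probability $p$, and fix $t\in(1/(2m-1),1)$. Let $N$ count the cues present among the first $m$. Put $w=1-t$ if $N=0$, and $w=1+t$ otherwise. By symmetry, $h_w=a+bN$. As $p\to0$, the equations (3) for $f=1$ and $f=N/E[N]$ converge to the nonsingular system

$$
(1-t)a=1,\qquad(1+t)(a+b)=1.
$$

So $a+bm\to\big(1-(2m-1)t\big)/(1-t^2)<0$. By the Proposition, signs are not preserved at $t$ when $p$ is small. $\square$

**Proof of Theorem 4.** Replacing $q(x)$ by $1-q(-x)$ and $\tau$ by $-\tau$ replaces $w(x)$ by $w(-x)$. By (4), this preserves $V_1,\dots,V_n$ and the nonnegativity of each cue's contrasts. We may therefore take $\tau>0$. The error terms below are uniform in $n$ and $q$.

Write $h=a_0+\sum_ka_kx_k$. Taking $f=h-1$ in (3) gives

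$$
E[w(h-1)^2]=E[(1-w)(h-1)].
$$

Hence $\|h-1\|_2\le\tau/(1-\tau)$. In particular, $a_0=1+O(\tau)$ and $\sum_{k\ge1}a_k^2=O(\tau^2)$. For any linear form $g$ without constant term, (3) also gives

$$
E[hg]=-\tau E[(2q-1)hg]=-\tau E[(2q-1)g]+O(\tau^2)\|g\|_2.\tag{13}
$$

*Upper bound.* Let $h^-=\max(-h,0)$. If $0\le\Delta P_i\le1$, then (6) and Jensen's inequality give $-V_i\le2E[h^-]$.

I separate large and small coefficients, as in the proof of the $2/\pi$ theorem for Boolean functions (see O'Donnell, 2014, Chap. 5). Let $g$ be the sum of the terms $a_kx_k$ with $|a_k|\le\tau^{3/2}$, and put $\sigma=\|g\|_2$. The absolute values of the other nonconstant coefficients sum to $O(\tau^2/\tau^{3/2})$. Thus

$$
h\ge1-O(\tau^{1/2})+g.
$$

By (13), $\sigma^2\le\tau E|g|+O(\tau^2)\sigma$. If $\sigma\ge\tau/2$, then every coefficient of $g/\sigma$ has absolute value at most $2\tau^{1/2}$. The Lindeberg central limit theorem then gives $E|g|=(\sqrt{2/\pi}+o(1))\sigma$. Whether or not $\sigma\ge\tau/2$, it follows that

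$$
\sigma\le(\sqrt{2/\pi}+o(1))\tau.
$$

If $\sigma=0$, then $h>0$ for small $\tau$. Otherwise, Hoeffding's inequality $P(g\le-z)\le e^{-z^2/(2\sigma^2)}$ gives

$$
E[h^-]\le\int_{1-O(\tau^{1/2})}^\infty e^{-z^2/(2\sigma^2)}\,dz\le\exp\Big(-\frac{\pi/4-o(1)}{\tau^2}\Big).
$$

*Lower bound.* Fix $\eta\in(0,1/2)$. Let $m=n-1$, let $Y=(x_1+\dots+x_m)/\sqrt m$, and put

$$
b=\frac{1+2\eta}{1-\eta}\cdot\frac{\sqrt{\pi/2}}{\tau},\qquad q=(1-\eta)\mathbf 1_{\{Y>0\}}+\eta\,\mathbf 1_{\{Y>b,\ x_n=1\}}.
$$

All contrasts are nonnegative, and $\Delta P_n=\eta\mathbf 1_{\{Y>b\}}$. By symmetry, $A_nh=a_0+aY$. By (13),

$$
a\le-\tau(1-\eta)E|Y|+O(\tau^2).
$$

For small $\tau$ and large $m$, we therefore have $A_nh\le-\eta$ whenever $Y>b$. Eq. (6) gives

$$
-V_n\ge(1-\tau)\,\eta^2\,P(Y>b).
$$

Letting $m\to\infty$, we obtain $M(\tau)\ge(1-\tau)\eta^2P(Z>b)$, with $Z$ standard normal. As $\tau\to0$, this bound is $\exp(-(1+o(1))b^2/2)$. Since $\eta$ is arbitrary, the theorem follows. $\square$
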